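# A Two-Phase DFP Method: Every Matrix Mean Except the Arithmetic One Restores Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the averaging step of the two-phase quasi-Newton method is applied to the DFP update, which is known to fail under Wolfe line searches. The outcome depends on the mean that is used. Every Kubo–Ando mean other than a weighted arithmetic mean gives global convergence on smooth convex functions, and a superlinear rate under the usual local assumptions. In particular, it suffices to multiply the DFP correction of the inverse matrix by any fixed number in $(0,1)$. For every nontrivial arithmetic mean, a uniformly convex counterexample is constructed. Both conclusions also hold without the second phase.

## 1 Introduction

DFP and BFGS are dual updates, but their global behavior differs. With Wolfe line searches, BFGS converges on smooth convex functions [11], and so does every member of the convex Broyden class except DFP [3]. On uniformly convex functions, DFP converges with exact line searches [10], or under additional conditions on the iterates [14]. Liu, Wang, Wen, Yuan and Zhang [8] recently showed that DFP with strong Wolfe steps can fail on a uniformly convex function with Hölder continuous Hessian. They also proved convergence for uniformly convex functions of two variables with Lipschitz Hessian. See [1] for damped methods, which enforce convergence by modifying the gradient difference with an adaptively chosen parameter.

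Consider the problem
$$(P)\qquad \min_{x\in\mathbb R^n} f(x),$$
where $f$ is continuously differentiable. The two-phase scheme of Chakraborty and Panda [4] takes a trial step from $x_k$, computes the BFGS update $\bar B_k$ of $B_k$ along that step, and sets
$$B_{k+1}=\lambda B_k+(1-\lambda)\bar B_k,\qquad x_{k+1}=x_k-\alpha_kB_{k+1}^{-1}\nabla f(x_k).$$
Their algorithm stores inverse matrices, and inverts them in order to form this particular mean. BFGS already converges on convex functions without averaging. It is therefore natural to ask whether averaging can repair DFP, and whether the choice of mean matters.

In this paper, we answer both questions for all matrix means in the sense of Kubo and Ando [7]. The arithmetic mean of [4] does not repair DFP, and every other mean does. The repair needs no adaptive parameter, no uniform convexity and no restriction on the dimension. The averaged matrices do not in general satisfy the secant equation, so they lie outside the class treated in [3].

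The scheme is proposed in Section 2 and its convergence is proved in Section 3. Section 4 contains the counterexample and a comparison with DFP on quadratics.

## 2 Proposing two-phase DFP scheme with a matrix mean

Denote $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. Fix $0<c_1<c_2<1$, a point $x_0$ and a symmetric positive definite matrix $B_0$. We consider infinite runs, with $g_k\ne0$ for all $k$.

The first phase computes $\bar x_k=x_k+s_k$, where $s_k=-\bar\alpha_kH_kg_k$ and $\bar\alpha_k>0$ satisfies the Wolfe conditions
$$f(\bar x_k)\le f_k+c_1g_k^Ts_k,\qquad \nabla f(\bar x_k)^Ts_k\ge c_2g_k^Ts_k. \tag{1}$$
The strong Wolfe conditions also require $|\nabla f(\bar x_k)^Ts_k|\le c_2|g_k^Ts_k|$. Put $y_k=\nabla f(\bar x_k)-g_k$. Then $y_k^Ts_k>0$, so the DFP update
$$\bar B_k=\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)+\frac{y_ky_k^T}{y_k^Ts_k} \tag{2}$$
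is positive definite. Its inverse is
$$\bar H_k=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{y_k^Ts_k}.$$

Let $\nu$ be a probability measure on $[0,1]$, and define
$$B_{k+1}=\int_{[0,1]}\big((1-t)H_k+t\bar H_k\big)^{-1}\,d\nu(t). \tag{3}$$
By the integral representation in [7], these are exactly the Kubo–Ando means of $B_k$ and $\bar B_k$. Convergence will be decided by the number
$$\omega=\int_{[0,1]}t(1-t)\,d\nu(t)\in[0,\tfrac14].$$
The quantity $2\omega$ is called the curvature of the mean in [6]. It vanishes exactly for the weighted arithmetic means. The main examples are as follows.

| Mean | Update | $\nu$ | $\omega$ |
|---|---|---|---|
| arithmetic | $B_{k+1}=\lambda B_k+(1-\lambda)\bar B_k$ | $\lambda\delta_0+(1-\lambda)\delta_1$ | $0$ |
| geometric | $B_{k+1}=B_k(H_k\bar B_k)^{1/2}$ | $dt/(\pi\sqrt{t(1-t)})$ | $1/8$ |
| harmonic | $H_{k+1}=\lambda H_k+(1-\lambda)\bar H_k$ | $\delta_{1-\lambda}$ | $\lambda(1-\lambda)$ |

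We consider two ways to finish the iteration.

- The *two-phase variant* takes a Wolfe step from $x_k$ along $-H_{k+1}g_k$. It accepts the resulting point as $x_{k+1}$, unless $\bar x_k$ has a smaller function value, in which case $x_{k+1}=\bar x_k$.
- The *one-phase variant* sets $x_{k+1}=\bar x_k$.

In both cases
$$f_{k+1}\le f(\bar x_k). \tag{4}$$
The global analysis in [4] also relies on (4), and invokes an assumption on the iterates for it. Section 3 uses no other property of $x_{k+1}$.

The scheme is invariant under affine changes of variables and positive scalings of $f$, provided $B_0$ is transformed accordingly.

## 3 Convergence of the proposed scheme

We first examine a single update and omit the index $k$. Denote
$$u=\frac{s}{\sqrt{y^Ts}},\quad v=\frac{y}{\sqrt{y^Ts}},\quad w=Bu,\quad q=\frac{s^TBs}{y^Ts},\quad r=\frac{y^Ts}{y^THy}.$$
Then $u^Tv=1$ and $u^Tw=q$. The Cauchy–Schwarz inequality gives $0<r\le q$.

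**Lemma 1.** *For $t\in[0,1]$, let $B(t)=((1-t)H+t\bar H)^{-1}$ and $D=(1-t)(1+tq)+t^2r$. Then $\det B(t)=\det B/D$ and*
$$B(t)=B+\frac tD\Big[r(1+tq)vv^T-tr(vw^T+wv^T)-(1-t)ww^T\Big]. \tag{5}$$
*The coefficients satisfy*
$$\frac{tr}{D}\le1,\qquad \frac{t(1-t)}{1+q}\le\frac{t(1-t)}D\le\frac1{1+q}. \tag{6}$$
*If $\omega>0$, the matrix $B_+=\int B(t)\,d\nu(t)$ satisfies*
$$\operatorname{trace}B_+\le\operatorname{trace}B+\frac3\omega(1+q)\|v\|^2-\frac{\omega\|w\|^2}{2(1+q)}, \tag{7}$$
$$\ln\det B_+\ge\ln\det B+\omega-q. \tag{8}$$

*Proof.* Let $U=[v,w]$ and $C=\operatorname{diag}(-tr,t)$. Then $B(t)^{-1}=H+HUCU^TH$, and
$$I+CU^THU=\begin{pmatrix}1-t&-tr\\ t&1+tq\end{pmatrix}$$
has determinant $D$. This gives the determinant formula. The Woodbury identity $B(t)=B-U(I+CU^THU)^{-1}CU^T$ gives (5).

Since $r\le q$, we have $1-t+tr\le D\le1-t+tq$. Also $D\ge(1-t)(1+tq)\ge t(1-t)(1+q)$. These inequalities imply (6). Taking the trace in (5) and integrating,
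$$\operatorname{trace}B_+-\operatorname{trace}B\le(1+q)\|v\|^2+2\|v\|\|w\|-\frac{\omega\|w\|^2}{1+q}.$$
Now (7) follows from
$$2\|v\|\|w\|\le\frac{2(1+q)}\omega\|v\|^2+\frac{\omega\|w\|^2}{2(1+q)}.$$
Finally, $\ln D\le D-1\le t(q-1)\le q-t(1-t)$. Concavity of $\ln\det$ gives (8). ∎

The last term of (5) is the source of the self-correction. If $e^Ty=0$, then DFP and its arithmetic means leave $e^TBe$ unchanged, however large it is. Every other mean reduces it by at least $\omega(w^Te)^2/(1+q)$.

### 3.1 Convergence analysis

We follow the trace and determinant approach of [11, 3], using the function of Byrd and Nocedal [2],
$$\psi(B)=\operatorname{trace}B-\ln\det B.$$
It is convex and at least $n$ on positive definite matrices.

The line search enters through one inequality. Since $B_ks_k=-\bar\alpha_kg_k$, conditions (1) and (4) give
$$\frac{\|w_k\|^2}{q_k^2}=\frac{\|g_k\|^2\,y_k^Ts_k}{(g_k^Ts_k)^2}\ge\frac{(1-c_2)\|g_k\|^2}{-g_k^Ts_k}\ge N_k,\qquad N_k:=\frac{c_1(1-c_2)\|g_k\|^2}{f_k-f_{k+1}}. \tag{9}$$

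**Theorem 1.** *Suppose the following assumptions hold.*

1. *The function $f$ is convex and bounded below.*
2. *Either $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, or $f\in C^2$ and $\nabla^2f\preceq LI$ on $\mathcal L=\{x:f(x)\le f_0\}$.*
3. *The mean (3) is not a weighted arithmetic mean, that is, $\omega>0$.*

*Then every run satisfies*
$$f_k-f_{k+1}\ge\frac{c_1(1-c_2)\,\omega^4}{216\,L}\,\|g_k\|^2\quad\text{for infinitely many }k. \tag{10}$$
*Hence $\liminf\|g_k\|=0$. If $\mathcal L$ is bounded, then $f_k\to\min f$.*

*Proof.* We have $\|y_k\|^2\le Ly_k^Ts_k$, that is, $\|v_k\|^2\le L$. In the first case of Assumption 2 this is the cocoercivity of $\nabla f$ [9, Theorem 2.1.5]. In the second case, $y_k=\bar G_ks_k$ for an average Hessian with $0\preceq\bar G_k\preceq LI$.

Put $\theta=\omega^2/(6L)$. From (7), (8) and (9),
$$\psi(\theta B_{k+1})-\psi(\theta B_k)\le\frac\omega2(1+q_k)-\frac{\omega^3N_k}{12L}\,\frac{q_k^2}{1+q_k}+q_k-\omega .$$
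If the inequality in (10) fails at $k$, then $N_k>216L/\omega^4$, and so
$$\psi(\theta B_{k+1})-\psi(\theta B_k)\le-\frac\omega2+2q_k-\frac{18}{\omega}\,\frac{q_k^2}{1+q_k}.$$
When $q_k\le\omega/8$, the right side is at most $-\omega/4$. When $q_k>\omega/8$, we have $q_k/(1+q_k)\ge\omega/9$, and the right side is at most $-\omega/2$.

Since $\psi\ge n$, the inequality in (10) cannot fail for all large $k$. This proves (10). As $f_k-f_{k+1}\to0$, it follows that $\liminf\|g_k\|=0$. If $\mathcal L$ is bounded, convexity gives $f_k-\min f\le\|g_k\|\operatorname{diam}\mathcal L$, and $\{f_k\}$ is decreasing. ∎

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose $f$ is $C^2$ near a minimizer $x^*$ and $\nabla^2f(x^*)\succ0$. Then $x_k\to x^*$ R-linearly.*

*Suppose further that $\nabla^2f$ is Hölder continuous at $x^*$, that $c_1<1/2$, and that $\bar\alpha_k=1$ is used whenever it satisfies the strong Wolfe conditions. Then $\bar\alpha_k=1$ for all large $k$, and the convergence is Q-superlinear.*

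*Proof.* The minimizer is unique, so convexity makes $\mathcal L$ compact. By Theorem 1 and (1), both $x_k$ and $\bar x_k$ tend to $x^*$. By invariance, we may assume $\nabla^2f(x^*)=I$. Denote
$$\varepsilon_k=\frac{\|y_k-s_k\|}{\|s_k\|},\qquad \delta_k=\|w_k-v_k\|.$$
Then $\varepsilon_k\to0$. Below, $k$ is large and is often omitted, and $C$ denotes constants independent of $k$ and $t$.

From $u^Tv=1$, $u^Tw=q$ and $\|v-u\|=\varepsilon\|u\|$ we obtain
$$\|u\|^2,\ \|v\|^2=1+O(\varepsilon),\qquad v^Tw=q+O(\varepsilon\|w\|),\qquad \|w\|^2\ge(1-\varepsilon)q^2. \tag{11}$$
In particular, $\|u\|,\|v\|\le2$ and $q\le2\|w\|$. By (5), (6), (11) and $\ln D\le D-1$,
$$\psi(B(t))-\psi(B)\le\frac{\Pi(r)-t(1-t)\|w\|^2}{D}+C\varepsilon(1+\|w\|),$$
where $\Pi(r)=tr(1-tq)+D(D-1)$.

For fixed $t$ and $q$, the number $D$ is affine in $r$, so $\Pi$ is convex. Its values at the ends of $[0,q]$ are
$$\Pi(0)=t(1-t)\big[t(1-t)q^2+(1-2t)q-1\big],\qquad \Pi(q)=t(1-t)\,[2q-1].$$
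Both brackets are at most $\frac14q^2+\frac32q-\frac34=q^2-\frac34(q-1)^2$. Hence
$$\psi(B(t))-\psi(B)\le-\frac{t(1-t)}D\Big[\|w\|^2-q^2+\tfrac34(q-1)^2\Big]+C\varepsilon(1+\|w\|).$$
By (11), the last bracket equals
$$\tfrac34\big(\|w\|^2-2q+1\big)+\tfrac14\big(\|w\|^2-q^2\big)\ \ge\ \tfrac34\delta^2-C\varepsilon\big(1+\|w\|+q^2\big).$$
Apply (6), integrate with respect to $\nu$, and use convexity of $\psi$. Since $\|w\|\le2+\delta$ and $|q-1|=|u^T(w-v)|\le2\delta$, this gives
$$\psi(B_+)-\psi(B)\le-\frac{3\omega}8\,\frac{\delta^2}{1+\delta}+C\varepsilon(1+\delta).$$
Since $1+\delta\le2+\delta^2/(1+\delta)$, we conclude that for all large $k$,
$$\psi(B_{k+1})\le\psi(B_k)+C\varepsilon_k-\frac\omega4\,\frac{\delta_k^2}{1+\delta_k}. \tag{12}$$

Summing (12) gives $\sum_{j<k}\delta_j^2/(1+\delta_j)=o(k)$. Thus all but $o(k)$ of the indices $j<k$ satisfy $\delta_j\le1/4$. For each such large index, $q_j\ge1/2$ and $\|w_j\|\le3$, so $N_j\le36$ by (9). Near $x^*$ we have $\|g_j\|^2\ge f_j-f(x^*)$. Each of these iterations therefore multiplies $f_j-f(x^*)$ by at most $1-c_1(1-c_2)/36$, and no iteration increases it. So $f_k$ converges R-linearly. By quadratic growth near $x^*$, the same holds for $x_k$ and $\bar x_k$.

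Under Hölder continuity, it follows that $\sum\varepsilon_k<\infty$. Then (12) gives $\delta_k\to0$, and hence the Dennis–Moré condition [5]
$$\|(B_k-I)s_k\|/\|s_k\|\to0 .$$
Put $e_k=x_k-x^*$ and $\bar p_k=-H_kg_k$. We have $g_k=-\bar p_k+o(\|\bar p_k\|)$ and $g_k=e_k+o(\|e_k\|)$, so $e_k+\bar p_k=o(\|e_k\|)$. Consequently,
$$\frac{f(x_k+\bar p_k)-f_k}{g_k^T\bar p_k}\to\frac12,\qquad \frac{\nabla f(x_k+\bar p_k)^T\bar p_k}{g_k^T\bar p_k}\to0 .$$
The unit step is thus accepted for all large $k$. By (4), $f_{k+1}-f(x^*)=o(\|e_k\|^2)$, which gives $\|e_{k+1}\|=o(\|e_k\|)$. ∎

### 3.2 Algorithm

By (5), every mean changes $B_k$ by a matrix of rank at most two. The harmonic mean is the simplest to implement, since its update costs the same as DFP and needs no inversion.

**Algorithm 1 (two-phase DFP with the harmonic mean).** Choose $x_0$, $H_0\succ0$ and $\lambda\in(0,1)$. While $g_k\ne0$, repeat the following steps.

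1. Find $\bar x_k$ by a Wolfe search along $-H_kg_k$, trying the unit step first. Form $s_k$ and $y_k$.
2. Set
$$H_{k+1}=H_k+(1-\lambda)\Big(\frac{s_ks_k^T}{y_k^Ts_k}-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}\Big).$$
3. Perform a Wolfe search from $x_k$ along $-H_{k+1}g_k$. Let $x_{k+1}$ be the better of the resulting point and $\bar x_k$.

If Step 3 is replaced by $x_{k+1}=\bar x_k$, the algorithm differs from classical DFP only by the factor $1-\lambda$. Theorems 1 and 2 apply however small $\lambda>0$ is.

## 4 Counterexample and discussions

We now show that the condition $\omega>0$ cannot be removed.

**Theorem 3.** *Let $n\ge2$, $\lambda\in[0,1)$, $0<c_1<1/2$, $c_1<c_2<1$ and $\beta,\epsilon\in(0,1)$. Consider either variant with $B_{k+1}=\lambda B_k+(1-\lambda)\bar B_k$. There exist $f\in C^2(\mathbb R^n)$ and a run with the following properties.*

1. *$\|\nabla^2f(x)-I\|\le\epsilon$ for all $x$, and $\nabla^2f$ is globally $\beta$-Hölder continuous.*
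2. *All steps satisfy the strong Wolfe conditions. In the two-phase variant, the second point is always strictly better than $\bar x_k$.*
3. *$\|g_k\|$ tends to a positive limit.*

The one-phase case with $\lambda=0$ is due to [8]. From that paper we take the plan of prescribing radial gradients along a spiral and realizing them by disjoint corrections of $\frac12\|x\|^2$. The new ingredient is a periodic orbit of the averaged recurrence, which exists for every $\lambda$ and serves both variants.

*Proof.* It suffices to treat $n=2$. For larger $n$, add $\frac12\sum_{i>2}x_i^2$, start in the plane, and take $B_0$ block diagonal.

Put $\mu=1-\lambda$ and $c_0=\min\{c_2,1-2c_1\}$. We run the scheme on the prescribed data
$$f(x_k)=\tfrac12\|x_k\|^2,\quad \nabla f(x_k)=\zeta_kx_k,\qquad f(\bar x_k)=\tfrac12\|\bar x_k\|^2,\quad \nabla f(\bar x_k)=\bar\zeta_k\bar x_k, \tag{13}$$
and construct $f$ at the end.

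*Step 1: one iteration in local coordinates.* Omit $k$. Let $R=\|x\|$ and $e_2=x/R$, and let $(e_1,e_2)$ be a positively oriented orthonormal basis. In this basis write
$$B=\begin{pmatrix}d+m^2&m/h\\ m/h&1/h^2\end{pmatrix},\qquad h>0,\ d>0.$$
Give the point $x+R(hz_1e_1+h^2z_2e_2)$ the coordinates $z=(z_1,z_2)$, and divide function values by $R^2h^2$. Up to an additive constant, $\frac12\|\cdot\|^2$ becomes $F$, and $B$ becomes $M$, where
$$F(z)=z_2+\tfrac12z_1^2+\tfrac12h^2z_2^2,\qquad M=\begin{pmatrix}d+m^2&m\\ m&1\end{pmatrix}.$$
The gradient at $z=0$ is $(0,\zeta)^T$. Let $\bar\xi$ and $\xi$ be the first coordinates of $\bar x$ and of the next iterate $x_+$. For $m\ne0$, put $\ell=m+d/m$. The trial step has a positive step length when $\bar\xi/\ell>0$, and
$$s=\bar\xi\,(1,-\ell)^T,\qquad y=\big(\bar\zeta\bar\xi,\ \bar\zeta-\zeta-h^2\bar\zeta\ell\bar\xi\big)^T .$$

We call the case $h=0$, $\zeta=\bar\zeta=1$ the *model*. In the model, the step with $\bar\xi=b\ell$ decreases $F$ by
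$$\tfrac12\ell^2\big(1-(1-b)^2\big), \tag{14}$$
and it satisfies the strong Wolfe conditions strictly if $|1-b|<c_0$. Formula (2) gives
$$\bar M=\begin{pmatrix}1+\ell^2&\ell\\ \ell&1\end{pmatrix}.$$
So in the model, $M'=\lambda M+\mu\bar M$ has the same form as $M$, with parameters
$$m'=m+\mu d/m,\qquad d'=\lambda\big(1+\mu d/m^2\big)d+\mu. \tag{15}$$
The second search is described in the same way as the first, with $\ell'=m'+d'/m'$ in place of $\ell$. The symbols $m',d',\ell'$ will always denote these functions of $(m,d)$.

Now let $h$ and $\eta=|\zeta-1|+|\bar\zeta-1|$ be small. The following estimates are uniform for $(m,d,\xi,\bar\xi)$ in a compact set on which $d>0$ and $m\bar\xi\ne0$. The matrix $M'$ differs from its model value by $O(\eta+h^2)$. Since $(Ms)_2=-\bar\xi d/m$, formula (2) gives
$$M'_{22}=1+\frac{2\mu d}{m\bar\xi}(\bar\zeta-\zeta)+O(\eta^2+h^2).$$

The clockwise angle from $x$ to $x_+$ is $\phi=h\xi+O(h^3)$. Passing to the basis at $x_+$, with the old scale $h$, replaces $M'$ by $T^TM'T$, where
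$$T=\begin{pmatrix}\cos\phi&h\sin\phi\\ -h^{-1}\sin\phi&\cos\phi\end{pmatrix}=\begin{pmatrix}1&0\\ -\xi&1\end{pmatrix}+O(h^2).$$
The diagonal entries of $T^TM'T$ are $d_++m_+^2$ and $h^2/h_+^2$, and its off-diagonal entry is $m_+h/h_+$. Therefore
$$m_+=m'-\xi+O(\eta+h^2),\qquad d_+=d'+O(\eta+h^2), \tag{16}$$
$$\frac{h_+}{h}=1-\frac{\mu d}{m\bar\xi}(\bar\zeta-\zeta)+O(\eta^2+h^2). \tag{17}$$

*Step 2: a cycle of the model.* Let $\rho_0,\rho_1>0$ satisfy $\lambda\rho_i<1$. In an iteration of parity $i\in\{0,1\}$, choose
$$\xi=m'+(-1)^i\sqrt{d'/\rho_{1-i}},\qquad \bar\xi=\begin{cases}b\ell&\text{(two-phase)},\\ \xi&\text{(one-phase)},\end{cases} \tag{18}$$
where $b\in(1-c_0,1-c_0/2)$ is a constant. In the model this forces $d_+/m_+^2=\rho_{1-i}$.

The affine maps $A_i(d)=\lambda(1+\mu\rho_i)d+\mu$ have slopes in $[0,1)$. So there are unique $d_0^*,d_1^*>0$ with $d^*_{1-i}=A_i(d_i^*)$. Together with $m_i^*=(-1)^i\sqrt{d_i^*/\rho_i}$, they form a cycle of the model that depends continuously on $(\rho_0,\rho_1)$. Stars will denote values on this cycle.

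First take $\rho_0=\rho_1=\rho$, and put $a=1+\mu\rho$, so that $a>\rho$. On the cycle,
$$\ell=(1+\rho)m,\qquad \ell'=(a+\rho/a)m,\qquad \xi=(1+a)m.$$
Hence $1<\ell'/\ell<\xi/\ell<a/\rho$. Moreover $a/\rho\to1$ as $\rho\uparrow1/\lambda$, where $1/0=\infty$. Fix $\rho$ so that, at both points of the cycle,
$$1<\ell'/\ell<\xi/\ell<1+c_0/2. \tag{19}$$
These inequalities persist for $\rho_0=\rho$ and $\rho_1$ near $\rho$. By (14) and (19), every step on the cycle satisfies the strong Wolfe conditions strictly. In the two-phase variant, the second step gives the strictly larger decrease.

The net displacement over a cycle is
$$\Delta=\xi_0^*+\xi_1^*=\mu\Big(\frac{d_0^*}{m_0^*}+\frac{d_1^*}{m_1^*}\Big)=\mu\Big(\sqrt{\rho_0d_0^*}-\sqrt{\rho_1d_1^*}\Big). \tag{20}$$
The cycle equations give $(1+\lambda)(d_1^*-d_0^*)=\lambda\mu(\rho_0d_0^*-\rho_1d_1^*)$. Thus $\Delta=0$ only if $\rho_1=\rho_0$. As $\rho_1\uparrow\rho_0$, the ratio $|\xi_0^*/\Delta|$ varies continuously and tends to infinity. We can therefore fix $\rho_1$ so that (19) holds and
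$$\Delta\ne0,\qquad \xi_0^*\notin\Delta\mathbb Z. \tag{21}$$
In the two-phase variant, we avoid finitely many values of $b$ to ensure also that
$$\bar\xi_0^*-\xi_0^*\notin\Delta\mathbb Z,\qquad \bar\xi_1^*\notin\Delta\mathbb Z. \tag{22}$$

Put $\kappa_i=\mu d_i^*/(m_i^*\bar\xi_i^*)>0$. Let $K=\kappa_1$ in the two-phase variant and $K=\kappa_1-\kappa_0$ in the one-phase variant. We claim that $K\neq0$ in the latter case as well. There (20) reads $\kappa_0\xi_0^*+\kappa_1\xi_1^*=\xi_0^*+\xi_1^*\ne0$. So $\kappa_0=\kappa_1$ would force $\kappa_0=1$, and hence $m_1^*=m_0^*$. This is impossible, since their signs differ.

*Step 3: the exact run.* Start from a unit vector $x_0$ and the matrix with parameters $(h_0,m_0^*,d_0^*)$, where $h_0$ is small. Use the steps (18), and set
$$\zeta_{2j}=1,\qquad \zeta_{2j+1}=1-\frac{h_{2j}^{1+\beta}}K,\qquad \bar\zeta_k=\begin{cases}1&\text{(two-phase)},\\ \zeta_{k+1}&\text{(one-phase)}.\end{cases}$$
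From now on, constants are independent of the indices and of $h_0$. The symbol $o(1)$ denotes a quantity that tends to zero with $h_0$, uniformly in the indices.

Suppose that, up to some iteration, $h_k\le2h_0$ and $(m_k,d_k)$ lies in a fixed small neighborhood of the cycle point of the same parity $i$. Then $\eta=O(h_k^{1+\beta})$. By (15), (16) and (18), $m_{k+1}$ has the sign of $m^*_{1-i}$, and
$$d_{k+1}/m_{k+1}^2=\rho_{1-i}+O(h_0),\qquad d_{k+1}=A_i(d_k)+O(h_0).$$
The second estimate uses the first at the preceding index, or the initial condition. Since the $A_i$ are contractions, $(m_k,d_k)$ stays within $O(h_0)$ of the cycle, up to and including the next index. Then (17) gives
$$h_{k+1}=h_k\big(1+O(h_k^{1+\beta})\big),\qquad h_{2j+2}=h_{2j}\big(1-(1+o(1))h_{2j}^{1+\beta}\big). \tag{23}$$
For small $h_0$ this closes the induction. The run is therefore infinite, and the strict inequalities of Step 2 give property 2 for the data (13).

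By (23), $h_{2j+2}^{-(1+\beta)}\ge h_{2j}^{-(1+\beta)}+1$. Since $2/(1+\beta)>1$, it follows that $\sum_kh_k^2=o(1)$. Also $R_{k+1}^2=R_k^2(1+2h_k^2F)$, where $F$ is evaluated at the new iterate and lies between two negative constants. Hence, for some $c>0$,
$$R_k-R_{k+1}\ge c\,h_k^2,\qquad R_{k+1}\le\|\bar x_k\|\le R_k,\qquad R_k\downarrow R_\infty=1-o(1). \tag{24}$$
Thus $\|g_k\|=\zeta_kR_k\to R_\infty>0$.

*Step 4: separation.* Fix an odd $k$. Let $p$ be an iterate $x_j$ with $j\ne k$ or, in the two-phase variant, any trial point $\bar x_j$. We claim that, for a constant $\sigma>0$,
$$\|p-x_k\|\ge3\sigma h_k. \tag{25}$$
Put $J=\min\{1,1/|\Delta|\}/h_k$. By (23), consecutive values of $1/h_j$ differ by $o(1)$. So $h_j=(1+o(1))h_k$ whenever $|j-k|\le J$.

Suppose first that $|j-k|\le J$. The accumulated angle from $x_k$ to $p$ is then
$$h_k\big(S+o(1)(1+|j-k|)\big),$$
where $S=(j-k)\Delta/2+O(1)$ is the corresponding displacement on the model cycle. For an odd iterate, $S$ is a nonzero multiple of $\Delta$. Otherwise, $S$ is congruent modulo $\Delta$ to one of $-\xi_0^*$, $\bar\xi_0^*-\xi_0^*$ and $\bar\xi_1^*$. By (21) and (22), $|S|\ge c'(1+|j-k|)$ for some $c'>0$. For small $h_0$, the angle thus has modulus between $c'h_k/2$ and $1$. All radii are near $1$, so (25) follows.

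If $|j-k|>J$, apply (24) to the $\lfloor J\rfloor$ steps adjacent to $k$ on the side of $j$. This gives $\big|\|p\|-R_k\big|\ge\frac c2\lfloor J\rfloor h_k^2$, and (25) follows again.

*Step 5: the objective function.* Let $\chi$ be smooth, equal to $1$ near the origin, and supported in the unit disc. Define
$$f(x)=\tfrac12\|x\|^2+\sum_{k\text{ odd}}(\zeta_k-1)\,x_k^T(x-x_k)\,\chi\Big(\frac{x-x_k}{\sigma h_k}\Big).$$
By (25), the supports are disjoint, and each contains no prescribed point other than its center. For $0\le i\le3$, the derivatives of order $i$ of the $k$-th term are $O(h_k^{2+\beta-i})$. Since $h_k\to0$, the series converges in $C^2$. Hence $f$ has the data (13), and $\|\nabla^2f-I\|=O(h_0^\beta)\le\epsilon$ for small $h_0$.

Between two points at distance $\tau$, the Hessian of the $k$-th term changes by $O(\min\{h_k^\beta,h_k^{\beta-1}\tau\})=O(\tau^\beta)$. At most two terms contribute, so $\nabla^2f$ is globally $\beta$-Hölder continuous. ∎

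The functions constructed here satisfy all the assumptions on $f$ in Theorem 2. Leaving aside the trivial mean $B_{k+1}=B_k$, which performs no update, we obtain the following classification.

**Corollary 1.** *Let $n\ge2$, $c_1<1/2$ and $\nu\ne\delta_0$, and fix either variant. Every run converges to the minimizer, for every uniformly convex $f\in C^2(\mathbb R^n)$, if and only if the mean (3) is not a weighted arithmetic mean.*

A second weakness of DFP is its slow correction of large eigenvalues. With unit steps on a quadratic in two variables, an initial relative eigenvalue $\Lambda$ can cost DFP a number of iterations of order $\Lambda$, while BFGS needs order $\ln\Lambda$ [12]. The harmonic mean removes this weakness too. The proof uses the determinant in the manner of [13].

**Proposition 1.** *Let $f$ be quadratic with Hessian $A\succ0$ and minimum $f^*$, and let $A\preceq B_0\preceq\Lambda A$. Run the one-phase variant with the harmonic mean, $\lambda\in(0,1)$, and unit steps in place of the line search. Then, for $k\ge1$,*
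$$f_k-f^*\le\Lambda\left[\frac{2(\Lambda^{n/k}-1)}{\lambda(1-\lambda)}\right]^k(f_0-f^*).$$

*Proof.* By invariance, take $f=\frac12\|x\|^2$, so that $y_j=s_j$. Formula (2) and the averaging both preserve $I\preceq B_j\preceq\Lambda I$. Hence $q_j\ge r_j\ge1$, and Lemma 1 with $t=1-\lambda$ gives $D_j\ge1+\omega(q_j-1)$. Also $\prod_{j<k}D_j=\det B_0/\det B_k\le\Lambda^n$. The inequality $1+(\prod a_j)^{1/k}\le\prod(1+a_j)^{1/k}$, valid for $a_j\ge0$, now yields
$$\prod_{j<k}(q_j-1)\le\big((\Lambda^{n/k}-1)/\omega\big)^k .$$

Put $\gamma_j=x_j^TH_jx_j$. Then $x_{j+1}=(I-H_j)x_j$ and $x_j^TH_j^2x_j=\gamma_j/q_j$. Since $s_js_j^T\preceq(s_j^TB_js_j)H_j$, we have $H_{j+1}\preceq(1+q_j)H_j\preceq2q_jH_j$. Therefore
$$\gamma_{j+1}\le2q_j\,x_j^TH_j(I-H_j)^2x_j\le2q_j\,x_j^TH_j(I-H_j)x_j=2(q_j-1)\gamma_j .$$
Multiply these inequalities, and use $\|x_k\|^2\le\Lambda\gamma_k$ and $\gamma_0\le\|x_0\|^2$. ∎

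For $\lambda=1/2$, the bracket in Proposition 1 is at most $1/2$ as soon as $k\ge32\,n\ln\Lambda$.

## 5 Conclusion

We have determined which Kubo–Ando means make the averaged DFP scheme globally convergent under Wolfe line searches. Every non-arithmetic mean gives global convergence on smooth convex functions and, under the usual local assumptions, a superlinear rate. For $c_1<1/2$, every nontrivial arithmetic mean admits a nonconvergent run on a function whose Hessian is arbitrarily close to the identity. That run uses admissible strong Wolfe steps; we do not claim that a particular line search code would select them.
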